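# Quasi-uniform meshes on which the convective Taylor–Hood scheme approximates every solenoidal field: nonconvergence in the optimal control of 3D steady Navier–Stokes flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lowest order Taylor–Hood discretization of the three-dimensional steady Navier–Stokes equations, with the nonlinearity in convective form. Any quasi-uniform, inf-sup stable family of meshes can be refined into another such family with the following property: for every viscosity and every force, each solenoidal field in $L^q$, $2\le q<3$, is a strong limit of exact discrete solutions. The number of refined elements may grow arbitrarily slowly. On these meshes, the global solutions of the discrete $L^2$ tracking problem converge to the solution of the problem obtained by deleting the momentum equation. The exponent is sharp, since strong $L^3$ limits of discrete solutions solve the Navier–Stokes equations. The refinement is specially constructed, and its shape regularity constant, although independent of the mesh size and of the data, is not quantified.

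**Key words.** optimal control, stationary Navier–Stokes equations, Taylor–Hood element, spurious solutions, Landau solutions

**AMS subject classifications.** 65N30, 65N12, 49M25, 76D05

## 1. Introduction

We ask whether the minimizers of a standard finite element approximation of a flow control problem must approach minimizers of that problem. The problem is

$$(\mathrm P)\qquad \min\{F_q(u,y)\mid u\in U_{ad},\ y\in H^1_0(\Omega),\ (u,y)\text{ satisfies (1.2)}\},$$

with

$$F_q(u,y)=\frac1q\int_\Omega|y-y_d|^q\,dx+\frac N2\int_\omega|u|^2\,dx,\tag{1.1}$$

$$-\nu\Delta y+(y\cdot\nabla)y+\nabla p=f+\mathcal Cu,\qquad \operatorname{div}y=0\quad\text{in }\Omega .\tag{1.2}$$

Here $\omega\subset\Omega\subset\mathbb R^3$, $N,\nu>0$, and $U_{ad}=\{u\in L^2(\omega)\mid\alpha\le u\le\beta\}$. The case of main interest is $q=2$. The discrete problem $(\mathrm P_h)$ is obtained by replacing (1.2) with

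$$\nu(\nabla y_h,\nabla\phi)+((y_h\cdot\nabla)y_h,\phi)-(p_h,\operatorname{div}\phi)=(f+\mathcal Cu,\phi),\qquad(\mu,\operatorname{div}y_h)=0,\tag{1.3}$$

where $(y_h,p_h)$ and the test pairs $(\phi,\mu)$ belong to the $P_2$–$P_1$ Taylor–Hood space.

This is one of the schemes analyzed by Casas, Mateos, and Raymond [6]. For $q=2$, they prove that a nonsingular strict local solution of (P) is a limit of local solutions of $(\mathrm P_h)$, and they estimate the error under a second order condition. They also prove that $(\mathrm P_h)$ then has global solutions, but they do not identify the limit of these. For monotone semilinear equations, discrete global solutions accumulate only at global solutions [1]. One would expect the same here, at least when $\nu$ is large and (1.2) is uniquely solvable.

We show that this is false. Take any quasi-uniform, inf-sup stable family of tetrahedral meshes and any integers $n_h\to\infty$. By subdividing at most $n_h$ elements of each mesh, we obtain a family which is still quasi-uniform and inf-sup stable, and on which, for all $\nu$, $f$, $u$, and $2\le q<3$,

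$$\text{every solenoidal }v\in L^q(\Omega)\text{ is the strong }L^q\text{ limit of solutions of (1.3)}\tag{1.4}$$

(Theorem 4.4). Here "solenoidal" includes a vanishing normal trace. Let $u^0$ be the element of $U_{ad}$ of least norm, and let $y^0$ be the solenoidal field closest to $y_d$. On the same meshes, all global solutions of $(\mathrm P_h)$ satisfy

$$\bar u_h\to u^0,\qquad\bar y_h\to y^0,\qquad\min(\mathrm P_h)\to F_q(u^0,y^0)\tag{1.5}$$

(Theorem 5.1). This limit is strictly smaller than $\min(\mathrm P)$, except when $(u^0,y^0)$ already satisfies (1.2) and there is nothing to optimize. Local solutions are affected too. Every nonsingular strict local solution of the problem with *any other* force $\tilde f$ is a limit of local solutions of $(\mathrm P_h)$ with the force $f$ (Theorem 5.2).

The exponent 3 is sharp. On every quasi-uniform, inf-sup stable family, strong $L^3$ limits of solutions of (1.3) solve (1.2). Moreover, the global solutions of $(\mathrm P_h)$ have the correct limits if $3<q\le6$ and (P) has a nonsingular global solution (Theorem 5.3).

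Some comments on the scope of (1.4) and (1.5) are in order. They do not contradict [6], which concerns a single branch of discrete solutions. The refined spaces contain the original ones and so inherit their approximation properties. Hence approximation, inverse, and inf-sup hypotheses cannot imply global convergence, however small and smooth the data are. On the other hand, our refinement is specially designed. It contains thin elements, whose aspect ratio is independent of $h$ but must be taken large. We make no claim of nonconvergence for uniform meshes, for other elements, or in two dimensions, and we do not settle the control problem for $q=3$.

We now turn to earlier work. Later error estimates for related control problems, such as those of Fuica and Otárola [13] and Fuica and Jork [12], are also local around a nonsingular solution, in the spirit of Brezzi, Rappaz, and Raviart [5]. The convective form is very common in computations. It is known to conserve neither energy nor momentum (Charnyi, Heister, Olshanskii, and Rebholz [7]), and global convergence proofs normally use a skew-symmetric form instead [20]. Spurious solutions of difference schemes were reported by Schreiber and Keller [18] for the driven cavity. They were studied for model problems by Stephens and Shubin [19] and by Aref and Daripa [2], who relate them to the lack of energy conservation and find them on arbitrarily fine grids. We know of no earlier result identifying the strong limits of spurious solutions, or showing that they determine the limit of a discrete control problem. Statement (1.4) resembles the density theorems obtained by convex integration for the steady Euler equations [9] and for singular steady Navier–Stokes solutions in $L^q$, $q<2$ [8]. Those results concern the continuous equations, and our proof is different.

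In section 3 we solve the unforced discrete equations explicitly on a cell of four tetrahedra. The solution exerts a net force, which can be tuned through the shape of the cell. A shell of thin elements couples the cell weakly to the rest of the mesh, in a way reminiscent of the anticontinuum limit of MacKay and Aubry [17]. In section 4 we match the cell solution to a Landau solution plus a faster decaying remainder, a decomposition used for exterior flows by Korolev and Šverák [16]. Many such point sources then produce a volume term, as in homogenization [10], and this term can be prescribed at will. Section 5 treats the control problem.

## 2. Assumptions and preliminary results

Throughout, $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain. We do not distinguish scalar and vector spaces in the notation. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $\|\cdot\|_D$ for the norm of $L^2(D)$. The spaces $V$ and $L^q_\sigma$ are the closures of the divergence-free fields of $C_c^\infty(\Omega)$ in $H^1_0(\Omega)$ and $L^q(\Omega)$. Set

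$$b(y,z,\phi)=((y\cdot\nabla)z,\phi),\qquad c_y(z,\phi)=b(y,z,\phi)+b(z,y,\phi),$$

$$\{y\}_D=\|y\|_{L^3(D)}+\|\nabla y\|_{L^{3/2}(D)},\qquad[z]_D=\|z\|_{L^6(D)}+\|\nabla z\|_D .$$

By Hölder's inequality, the contribution of a set $D$ to $c_y(z,\phi)$ is at most

$$\{y\}_D\,[z]_D\,[\phi]_D.\tag{2.1}$$

The parameter $h$ runs through a sequence tending to zero. Let $\mathcal T_h$ be a conforming tetrahedral mesh of a polyhedral domain $\Omega_h\subset\Omega$. Let $X_h$ be the space of continuous piecewise quadratic fields vanishing on $\partial\Omega_h$, let $M_h$ be the space of continuous piecewise affine functions on $\Omega_h$, and put $W_h=X_h\times M_h$. All these functions are extended by zero.

**Definition 2.1.** The family $\{\mathcal T_h\}$ is *admissible* if there is $\sigma>0$ such that the following hold.

(H1) Each element has diameter at most $h$ and contains a ball of radius $h/\sigma$. Each compact subset of $\Omega$ lies in $\Omega_h$ for small $h$.

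(H2) For all $\mu\in M_h$, $\ \min_{c\in\mathbb R}\|\mu-c\|_{\Omega_h}\le\sigma\sup_{\phi\in X_h}(\mu,\operatorname{div}\phi)/\|\nabla\phi\|$.

See [4, 15] for conditions ensuring (H2). By (H1), every element of $H_0^1(\Omega)\times L^2(\Omega)$ is a strong limit of elements of $W_h$.

Dividing the velocity by $\nu$, and the pressure and the force by $\nu^2$, reduces both (1.2) and (1.3) to the case $\nu=1$. We take $\nu=1$ in the proofs of sections 2–4. For $Z=(z,\pi)$ and $\Phi=(\phi,\mu)$, define

$$\mathcal A(Z;\Phi)=(\nabla z,\nabla\phi)-(\pi,\operatorname{div}\phi)-(\mu,\operatorname{div}z),$$

$$\mathcal N(Z;\Phi)=\mathcal A(Z;\Phi)+b(z,z,\phi),\qquad\mathcal A_y(Z;\Phi)=\mathcal A(Z;\Phi)+c_y(z,\phi).$$

A *discrete solution with force* $g\in H^{-1}(\Omega)$ is a pair $Z\in W_h$, or its velocity, such that $\mathcal N(Z;\Phi)=\langle g,\phi\rangle$ for all $\Phi\in W_h$.

Put $\|Z\|_W=\|\nabla z\|+\min_c\|\pi-c\|_{\Omega_h}$, and let $\|\cdot\|_*$ be the dual norm. A bilinear form $\mathcal B$ is *$C$-stable* if $\|Z\|_W\le C\|\mathcal B(Z;\cdot)\|_*$ for all $Z$. Condition (H2) is equivalent to the uniform stability of $\mathcal A$.

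A field $v\in V$ is *nonsingular* if $z=0$ is the only $z\in V$ with $(\nabla z,\nabla\phi)+c_v(z,\phi)=0$ for all $\phi\in V$. The map $z\mapsto c_v(z,\cdot)$ is compact from $H^1_0$ to $H^{-1}$, so this agrees with [6, Definition 2.3].

**Definition 2.2.** A *hidden source* of $g_0\in H^{-1}(\Omega)$ is a sequence $(Y_h,\Pi_h)\in W_h$, defined for small $h$, such that

(a) $Y_h\to0$ in $L^q(\Omega)$ for every $q<3$;

(b) $\|\mathcal N(Y_h,\Pi_h;\cdot)-g_0\|_*\to0$;

(c) $\mathcal A_{Y_h}$ is uniformly stable on $W_h$, and $c_{Y_h}$ is uniformly bounded on $H_0^1\times H^1_0$.

On any admissible family, the zero sequence is a hidden source of $g_0=0$. In that case the next lemma is the classical theory of [5].

**Lemma 2.3.** *Let the meshes be admissible, let $(Y_h,\Pi_h)$ be a hidden source of $g_0$, and let $g_h\to g$ in $H^{-1}(\Omega)$.*

(i) *If $y_h$ are discrete solutions with force $g_0+g_h$ and $y_h-Y_h\rightharpoonup z$ in $H^1_0$, then $z$ solves the Navier–Stokes equations with force $g$.*

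(ii) *If $v$ is a nonsingular solution with force $g$, then for small $h$ there are discrete solutions $y_h$ with force $g_0+g_h$ such that $y_h-Y_h\to v$ in $H_0^1$. There is $\varrho>0$, independent of $(g_h)$, such that this convergence holds for all discrete solutions with these forces and $\|\nabla(y_h-Y_h-v)\|\le\varrho$.*

*Proof.* The identity $b(z,Y,\phi)=-b(z,\phi,Y)-((\operatorname{div}z)Y,\phi)$ gives

$$|c_Y(z,\phi)|\le C\|Y\|\min\{\|z\|_{W^{1,\infty}}\|\phi\|_{H^1},\ \|z\|_{H^1}\|\phi\|_{W^{1,\infty}}\}.$$

By (a), (c), and density, it follows that

$$c_{Y_h}(z_h,\phi_h)\to0\quad\text{if one sequence is bounded and the other converges in }H^1_0.\tag{2.2}$$

Write the unknown as $(Y_h,\Pi_h)+Z_h$. By (b), the discrete equations become

$$\mathcal N(Z_h;\Phi)+c_{Y_h}(z_h,\phi)=\langle g,\phi\rangle+\ell_h(\Phi),\qquad\|\ell_h\|_*\to0.$$

In case (i), the pressures $\pi_h$ are bounded modulo constants by (H2). We pass to the limit with strongly convergent test pairs, using (2.2).

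For (ii), choose $(v_h,p_h)\in W_h$ converging to $v$ and its pressure. The equation for $E=(e,\varpi)=Z_h-(v_h,p_h)$ is

$$\mathcal A_{Y_h+v_h}(E;\Phi)=\ell'_h(\Phi)-b(e,e,\phi),\qquad\|\ell_h'\|_*\to0 .$$

We claim that the form on the left is uniformly stable for small $h$. Otherwise, along a subsequence, there are $E_h$ with $\|E_h\|_W=1$ and $\|\mathcal A_{Y_h+v_h}(E_h;\cdot)\|_*\to0$. By (2.2), any weak limit of $e_h$ lies in $V$ and solves the homogeneous equation linearized at $v$. Hence $e_h\rightharpoonup0$, and $c_{v_h}(e_h,\cdot)\to0$ in $H^{-1}$. This contradicts (c).

The contraction principle now gives a solution with $\|E\|_W\le C\|\ell_h'\|_*$. Every solution satisfies $\|E\|_W\le C(\|\ell'_h\|_*+\|\nabla e\|^2)$, which proves the last assertion. □

We shall use Landau's explicit solutions; see [16]. For every $k\in\mathbb R^3$ there is a divergence-free solution of

$$-\Delta L+\operatorname{div}(L\otimes L)+\nabla P=k\,\delta_0\quad\text{in }\mathbb R^3$$

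which is smooth away from the origin, with $L$ and $P$ homogeneous of degrees $-1$ and $-2$. For $|k|\le1$, the explicit formulas show that $L$, $P$, and each of their derivatives are $O(|k|)$ on the unit sphere. We write $B_r=B(0,r)$.

**Lemma 2.4.** *For $|k|\le1$ and $r>0$ there are $L,P\in C^\infty(\mathbb R^3\setminus\{0\})$ and $\psi\in C^\infty(\mathbb R^3)$, all supported in $B_{r/2}$, such that $\psi=0$ on $B_{r/4}$ and*

$$-\Delta L+(L\cdot\nabla)L+\nabla P=\psi,\quad\operatorname{div}L=0\quad\text{in }\mathbb R^3\setminus\{0\},$$

$$\int\psi\,dx=k,\qquad|\psi|\le C|k|r^{-3},\qquad|\nabla^jL|+|x||\nabla^jP|\le C_j|k||x|^{-1-j}.$$

*Proof.* By scaling, take $r=1$. Multiply the Landau solution with force $-k$ by a cutoff in $C_c^\infty(B_{1/2})$ which equals 1 near $\bar B_{1/4}$. The flux through spheres vanishes, so Bogovskii's operator [14, section III.3] on $B_{1/2}\setminus\bar B_{1/4}$ restores the divergence constraint. The compactly supported tensor $-\nabla L+L\otimes L+P\,\mathrm{Id}$ has divergence $\psi-k\delta_0$. Hence $\int\psi=k$. □

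## 3. Analysis of a macroelement

### 3.1. A cell problem

Let

$$a_1=(1,1,1),\quad a_2=(1,-1,-1),\quad a_3=(-1,1,-1),\quad a_4=(-1,-1,1),$$

$$(\gamma_1,\gamma_2,\gamma_3)=(2,3,-5),\qquad\kappa_i=\gamma_i(1+\gamma_i),\qquad\Lambda=\operatorname{diag}(\kappa_i^{-1/2}).$$

Thus $(\kappa_i)=(6,12,20)$, and we set $\tau=\sum\kappa_i=38$. For $s\in\mathbb R^3$, let $R_s$ be the exponential of the skew map $x\mapsto s\times x$. Let $Q_s$ be the tetrahedron with vertices $\Lambda R_sa_j$, divided into four pieces at its centroid $0$, and let $\lambda$ be the hat function of the centroid.

The Taylor–Hood pairs on $Q_s$ whose velocity *and pressure* vanish on $\partial Q_s$ form a space $W(Q_s)$ of dimension 16. Its elements are

$$U=\lambda Gx+\lambda\xi+\lambda^2\eta,\qquad P=\pi\lambda,\qquad G\in\mathbb R^{3\times3},\ \ \xi,\eta\in\mathbb R^3,\ \ \pi\in\mathbb R.$$

**Lemma 3.1.** *For small $|s|$ there is $(U_s,P_s)\in W(Q_s)$, with coefficients smooth in $s$, such that $\mathcal N(U_s,P_s;\cdot)=0$ on $W(Q_s)$ and $\mathcal A_{U_s}$ is nondegenerate on $W(Q_s)$. The map*

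$$m(s)=\int_{Q_s}(U_s\cdot\nabla)U_s\,dx$$

*satisfies $m(0)=0$, and $m'(0)$ is invertible.*

*Proof.* (i) *The integrals.* Let $\langle\cdot\rangle$ denote the mean over $Q_s$. Then $\langle x\rangle=0$ and $\langle x\otimes x\rangle=\Lambda^2/5$. Integration along rays and integration by parts give

$$\langle\lambda^n\varphi\rangle=\binom{j+n+3}{n}^{-1}\langle\varphi\rangle,\qquad\langle\lambda^n\varphi\nabla\lambda\rangle=-\frac{\langle\lambda^{n+1}\nabla\varphi\rangle}{n+1}.\tag{3.1}$$

The first identity holds for $\varphi$ positively homogeneous of degree $j$, and the second for polynomial $\varphi$.

These identities reduce the convective and divergence terms to moments of order at most two, so those terms do not depend on $s$. In particular, $\langle\lambda\operatorname{div}U\rangle=\operatorname{tr}G/20$. Also, $b$ vanishes whenever an odd number of its arguments have the form $\lambda^ne_i$ and the others have the form $\lambda Gx$.

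For the viscous term, put $\zeta=\langle|\nabla\lambda|^2x\rangle$. Then

$$\langle\nabla(\lambda x_i)\cdot\nabla(\lambda x_j)\rangle=\langle|\nabla\lambda|^2x_ix_j\rangle,\quad\langle\nabla(\lambda x_i)\cdot\nabla\lambda\rangle=\zeta_i,\quad\langle\nabla(\lambda x_i)\cdot\nabla\lambda^2\rangle=\tfrac25\zeta_i.\tag{3.2}$$

The piece opposite the $j$th vertex has centroid $-\Lambda R_sa_j/4$. On it, $|\nabla\lambda|^2=a_j\cdot Ha_j$ with $H=R_s^T\Lambda^{-2}R_s$. Hence

$$\zeta(s)=-\tfrac12\Lambda R_s(H_{23},H_{13},H_{12})^T.$$

At $s=0$ we have $|\nabla\lambda|^2=\tau$ and $\zeta=0$. A dot will denote a directional derivative at $s=0$. Since $\dot H_{ij}=(\kappa_i-\kappa_j)\dot R_{ij}$ and the $\kappa_i$ are distinct, $\zeta'(0)$ is invertible.

(ii) *The solution for $s=0$.* Take $\xi=\eta=0$. The equations tested with $\lambda e_i$ and $\lambda^2e_i$ then hold, and the constraint is $\operatorname{tr}G=0$. For such $G$ and any matrix $B$, (3.1) gives

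$$\langle(U\cdot\nabla)U\cdot\lambda Bx\rangle=\tfrac13\langle\lambda^3(2G^2x\cdot Bx-Gx\cdot BGx)\rangle.$$

The remaining equations are therefore

$$\tfrac\tau5G\Lambda^2+\tfrac1{840}(2G^2\Lambda^2-G\Lambda^2G^T)=\tfrac\pi{20}\mathrm{Id}.$$

With $G=168\tau\hat G$ and $\pi=672\tau^2\hat\pi$, they read

$$\hat G\Lambda^2+2\hat G^2\Lambda^2-\hat G\Lambda^2\hat G^T=\hat\pi\,\mathrm{Id},\qquad\operatorname{tr}\hat G=0.\tag{3.3}$$

A solution is $\hat G=\operatorname{diag}(\gamma_i)$, $\hat\pi=1$.

(iii) *Nondegeneracy.* By step (i), the linearization at this solution splits into a $(G,\pi)$ block and a $(\xi,\eta)$ block. Let $(X\Lambda^{-2},\pi')$ be in the kernel of the linearization of (3.3). Then

$$(1+2\gamma_i+\gamma_j)X_{ij}-\gamma_iX_{ji}=\pi'\delta_{ij},\qquad\sum_i\kappa_iX_{ii}=0.$$

The systems for the index pairs $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ have determinants $66$, $10$, $3$. The diagonal equations give $\pi'(\frac65+\frac{12}7-\frac{20}9)=0$. So $\pi'=0$ and $X=0$.

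For the other block, let $g_i=168\tau\gamma_i$. By (3.1),

$$\langle\lambda^nU_0\cdot\nabla\lambda\rangle=0,\qquad\langle\lambda^n\partial_j(U_0)_i\rangle=g_i\delta_{ij}\frac n{n+1}\langle\lambda^{n+1}\rangle.\tag{3.4}$$

For $n=1,2,3,4$, the number $\frac n{n+1}\langle\lambda^{n+1}\rangle$ equals $\frac1{20},\frac1{30},\frac3{140},\frac1{70}$. Adding the viscous term, we find that the block acts on each $(\xi_i,\eta_i)$ separately, by the matrix $\frac\tau{10}M(\gamma_i)$, where

$$M(\gamma)=\begin{pmatrix}10+56\gamma&5+36\gamma\\5+36\gamma&4+24\gamma\end{pmatrix},\qquad\det M(\gamma)=48\gamma^2+104\gamma+15.$$

The determinant is odd for integer $\gamma$, hence nonzero. The implicit function theorem now provides $(U_s,P_s)$.

(iv) *The force.* We differentiate the equations tested with $\lambda e_i$ and $\lambda^2e_i$. By (3.2),

$$\tfrac\tau{10}M(\gamma_i)(\dot\xi_i,\dot\eta_i)^T=-g_i\dot\zeta_i\,(1,\tfrac25)^T.$$

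The mean of $(U\cdot\nabla)U$ vanishes whenever $\xi=\eta=0$. Thus $m(0)=0$, and (3.4) gives $\dot m_i=|Q_0|g_i(3\dot\xi_i+2\dot\eta_i)/60$. Since

$$(3,2)\,M(\gamma)^{-1}(5,2)^T=\frac{20+8\gamma}{\det M(\gamma)},$$

each $\dot m_i$ is a nonzero multiple of $\dot\zeta_i$. □

### 3.2. Splitting a tetrahedron

Fix an admissible family $\{\mathcal T_h^0\}$. From now on, constants $C$ depend only on $\Omega$ and on the constant $\sigma$ of this family. In particular, they do not depend on the small parameter $\varepsilon$ introduced next.

Let $T\in\mathcal T^0_h$ have centroid $x_T$. Translate and rescale so that $x_T=0$ and $h=1$. The vertices of $T$ are then $t_j=-Aa_j$ for an invertible matrix $A$. By polar decomposition, an orthogonal change of coordinates makes $A\Lambda$ symmetric positive definite. Then $A=\Lambda S$, where $S$ is symmetric positive definite and $|S|+|S^{-1}|\le C$. Put $t_j'=\varepsilon\Lambda R_sa_j$ and

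$$K_J=\operatorname{conv}\big(\{t'_j\mid j\in J\}\cup\{t_j\mid j\notin J\}\big),\qquad J\subset\{1,2,3,4\}.$$

Order the vertices by their index. Then $K_\emptyset=T$ is positively oriented, and for $J\neq\emptyset$ the oriented volume of $K_J$ is

$$\tfrac16\det\Lambda\,(-\varepsilon)^{|J|-1}\big(d_J+O(\varepsilon+|s|)\big).\tag{3.5}$$

Direct computation gives

$$d_{\{i\}}=4\det S,\quad d_{\{i,j\}}=(a_i-a_j)\cdot(\operatorname{cof}S)(a_i-a_j),\quad d_{\{l\}^c}=4a_l\cdot Sa_l,\quad d_{\{1,2,3,4\}}=16.$$

All these numbers are at least $1/C$. We restrict to small $\varepsilon$ and to $|s|\le s_0$, with $s_0$ so small that the last factor in (3.5) stays uniformly positive, Lemma 3.1 applies, and $m$ is a diffeomorphism on this ball.

For $J\ne\emptyset$ and $j\notin J$, the tetrahedra $K_J$ and $K_{J\cup\{j\}}$ then lie on opposite sides of their common face. The only unmatched faces are those of $T$. Thus a generic point is covered once if it is in $T$ and is not covered otherwise. By the usual criterion [11, section 4.5], the fifteen $K_J$ with $J\neq\emptyset$ triangulate $T$.

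We call $Q_T=K_{\{1,2,3,4\}}=\varepsilon Q_s$ the *core*, and divide it into four pieces as in section 3.1. To *split $T$ with parameter $s$* is to replace it by the resulting 18 tetrahedra. The faces of $T$ are not subdivided, so the mesh remains conforming and the discrete spaces are enlarged.

On a mesh with split elements, a pair is *outer* if it is polynomial on each core. Every $Z\in W_h$ has a unique decomposition $Z=Z^o+\sum_TZ^T$, where $Z^o$ is outer and $Z^T$ is a rescaled element of $W(Q_s)$ supported in $Q_T$.

**Lemma 3.2.** *Let $h=1$ and let $T$ be split. Every outer pair satisfies*

$$\varepsilon^{-1/2}\operatorname{osc}_{Q_T}\phi+\operatorname{osc}_T\phi\le C\|\nabla\phi\|_{T\setminus Q_T},\qquad\|\mu\|_{L^\infty(T)}\le C\|\mu\|_{T\setminus Q_T},\tag{3.6}$$

$$\min_c\|\mu-c\|_T\le C\sup\{(\mu,\operatorname{div}z)\mid z\in H^1_0(T)\text{ outer},\ \|\nabla z\|\le1\}.\tag{3.7}$$

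*Proof.* On any tetrahedron $K$, affine functions satisfy $\|\varphi\|_{L^\infty(K)}\le C|K|^{-1/2}\|\varphi\|_K$. We apply this to $\nabla\phi$. The edge $t_i't_j'$ has length at most $C\varepsilon$ and lies in $K_{\{i,j\}}$, whose volume is at least $\varepsilon/C$. So $\phi$ varies along it by at most $C\varepsilon^{1/2}\|\nabla\phi\|_{T\setminus Q_T}$. Every other edge, and every vertex, lies in some $K_{\{j\}}$, whose volume is at least $1/C$. Polynomials are controlled by their nodal values, and (3.6) follows.

Let $\vartheta$ be the piecewise affine function equal to 1 at the $t_j'$ and to 0 at the $t_j$. The face of $K_J$ opposite a vertex $t_i$ has area at most $C\varepsilon^{|J|-1}$, so $|\nabla\vartheta|\le C$. After subtracting a constant, we can write $\mu=a\cdot x+c_j\vartheta$ on $K_{\{j\}}$, with $a$ independent of $j$. The seven numbers $(a,c_j)$ determine $\mu$ on $T$.

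Test with the seven fields $\vartheta e_i$, $\vartheta^2e_i$, and $\vartheta x$. As $\varepsilon\to0$, the resulting $7\times7$ matrix converges, uniformly in $S$ and $s$, to the matrix for the subdivision of $T$ into four pieces $K_j$ at its centroid. By compactness, it suffices to show that this limit matrix is injective. In the limit,

$$(\mu,\nabla\vartheta^n)=\Big(-a+\frac n4\sum_jc_j\nabla\vartheta|_{K_j}\Big)\int_T\vartheta^n\,dx,\qquad n=1,2.$$

If both vectors vanish, then $a=0$ and all the $c_j$ are equal. Finally, $(\vartheta,\operatorname{div}(\vartheta x))=\frac32\|\vartheta\|^2\neq0$. □

In the original units, and in the coordinates attached to $T$, define

$$y_T(x)=\frac1{\varepsilon h}\,U_s\Big(\frac{x-x_T}{\varepsilon h}\Big),$$

extended by zero outside $Q_T$. By scale invariance, $\{y_T\}_\Omega\le C$.

**Lemma 3.3.** *Split any set of elements of $\mathcal T_h^0$, each with its own parameter, and let $\varepsilon$ be small. Then $\mathcal A$ is $C$-stable on the outer pairs, and*

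$$[z^o]_{Q_T}\le C\varepsilon^{1/2}[z]_T.\tag{3.8}$$

*For any subset $\mathcal S$ of the split elements, the form*

$$\mathcal B_{\mathcal S}(Z;\Phi)=\mathcal A(Z;\Phi)+\sum_{T\in\mathcal S}c_{y_T}(z^T,\phi^T)$$

*is $C$-stable on $W_h$.*

*Proof.* Let $\mu$ be an outer pressure, and let $\beta_\mu$ be the supremum of $(\mu,\operatorname{div}z)/\|\nabla z\|$ over outer velocities. Let $\mu_0$ be the interpolant of $\mu$ on $\mathcal T_h^0$. Summing (3.6) and (3.7) over the split elements gives $\|\mu-\mu_0\|\le C\beta_\mu$. Condition (H2) for $\mathcal T^0_h$ gives $\min_c\|\mu_0-c\|\le C(\beta_\mu+\|\mu-\mu_0\|)$. This proves the inf-sup condition for outer pairs, and hence the first assertion.

Since $|Q_T|\le C\varepsilon^3h^3$, estimate (3.6) implies (3.8), and also

$$\|\nabla z^o\|_{Q_T}+\|\pi^o\|_{Q_T}\le C\varepsilon\big(\|\nabla z\|_{T\setminus Q_T}+\|\pi\|_{T\setminus Q_T}\big).$$

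Up to relative errors $O(\varepsilon)$, the decomposition $Z=Z^o+\sum Z^T$ is therefore orthogonal and $\mathcal B_{\mathcal S}$ is block diagonal. The outer block is $\mathcal A$. After rescaling, each other block is $\mathcal A_{U_s}$ or $\mathcal A$ on $W(Q_s)$. The former is nondegenerate by Lemma 3.1, and the latter because $\langle\lambda\operatorname{div}(\lambda x)\rangle\ne0$. Their inverses are bounded uniformly for $|s|\le s_0$. □

Taking $\mathcal S=\emptyset$, we see that splitting with a fixed small $\varepsilon$ preserves admissibility. The constant in (H1) depends on $\varepsilon$, but the inf-sup constant does not.

## 4. Spurious solutions of the discrete state equation

### 4.1. A weighted estimate

In this subsection we rescale so that $h=1$. A single element $T$ is split, $x_T=0$, and $B_r\subset\Omega_h$ with $r\ge8$. All pairs are outer. Put

$$\rho(x)=\min\{1+|x|,r\},\qquad\|Z\|_\pm^2=\|\rho^{\pm1}\nabla z\|^2+\|\rho^{\pm1}\pi\|^2.$$

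Hardy's inequality along rays gives $\|z\|_{B_r}\le C\|\rho\nabla z\|$, and hence $\|\nabla(\rho z)\|\le C\|\rho\nabla z\|$. With Sobolev's inequality, inverse estimates, and (3.6), we obtain

$$\|z\|_{B_r}+\|\rho z\|_{L^6}+\|\rho z\|_{L^\infty}\le C\|Z\|_+.\tag{4.1}$$

Similarly, $\operatorname{osc}_{B_1}\phi\le C\|\nabla\phi\|_{B_2}$, and Hardy's inequality along rays starting on $\partial B_1$ gives

$$\|\rho^{-2}(\phi-\phi(0))\|_{B_r}\le C\|\Phi\|_-.\tag{4.2}$$

**Lemma 4.1.** *Let $\ell$ be a linear functional on outer pairs, with $\ell(0,1)=0$ and $|\ell(\Phi)|\le\|\Phi\|_-$. The outer solution of $\mathcal A(Z;\cdot)=\ell$ with $(\rho^2\pi,1)=0$ satisfies $\|Z\|_+\le C_0$, where $C_0$ depends only on $\sigma$.*

*Proof.* (i) We first prove an interior estimate; compare [3]. Call a piecewise polynomial outer pair $Z$, with no boundary condition imposed, *harmonic* in $B_R\subset\Omega_h$ if $\mathcal A(Z;\Phi)=0$ for all outer $\Phi$ supported in $B_R$. Set $\mathcal E(t)=\|\nabla z\|^2_{B_t}+\|\pi\|_{B_t}^2$. We claim that such pairs satisfy

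$$\mathcal E(t)\le C(t/R)^{5/2}\mathcal E(R),\qquad1\le t\le R.\tag{4.3}$$

Exact solutions of the homogeneous Stokes system satisfy $\mathcal E(\theta R)\le C'\theta^3\mathcal E(R)$ for $\theta\le1/2$. Fix such a $\theta$ with $C'\theta^{1/2}<1$. By iteration, it suffices to prove $\mathcal E(\theta R)\le\theta^{5/2}\mathcal E(R)$ for all $R\ge R_0(\sigma)$.

Suppose this is false. After rescaling, we obtain pairs $Z_n$, harmonic in $B_1$ on meshes of size $h_n\to0$, with $\mathcal E_n(1)=1$ and $\mathcal E_n(\theta)>\theta^{5/2}$. Subtract the mean velocity. A subsequence converges weakly in $H^1(B_1)\times L^2(B_1)$ to a Stokes solution $Z$. We reach a contradiction by showing that the convergence is strong in $B_{1/2}$.

Let $E_n=(e_n,\varpi_n)$ be $Z_n$ minus the interpolant of $Z$ on the unsplit mesh, so that $E_n\rightharpoonup0$ on $B_{3/4}$. Take $\chi\in C_c^\infty(B_{2/3})$ equal to 1 on $B_{1/2}$, and let $I_n$ be nodal interpolation into the outer pairs. For a discrete pair $\Phi$, standard superapproximation bounds $\chi\Phi-I_n(\chi\Phi)$ in $H^1\times L^2$ by $Ch_n$ times the norm of $\Phi$ on $B_{3/4}$. The split element contributes nothing to this error, because $\chi=1$ there. Uniformly for $\|\nabla\phi\|+\|\mu\|\le1$, we get

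$$\mathcal A(I_n(\chi E_n);\Phi)=\mathcal A(\chi E_n;\Phi)+o(1)=\mathcal A(E_n;\chi\Phi)+o(1)=\mathcal A(E_n;I_n(\chi\Phi))+o(1)=o(1).$$

In the second equality we used that $e_n\to0$ in $L^2$, that $\nabla e_n$ and $\varpi_n$ tend weakly to zero, and that the fields $\phi$ form a precompact set in $L^2(B_1)$. Lemma 3.3 gives $\|I_n(\chi E_n)\|_W\to0$. Since also $\int\chi\varpi_n\to0$, we conclude that $\chi E_n\to0$ in $H^1\times L^2$. This proves (4.3).

(ii) Let $G,\kappa\in L^2(\Omega_h)$, and let $\bar\kappa$ be the mean of $\kappa$. Let $\Phi$ be the outer pair, with pressure of mean zero, such that

$$\mathcal A(\Phi;Z)=(G,\nabla z)+(\kappa-\bar\kappa,\pi)\quad\text{for all outer }Z.$$

Choose $n$ with $2^n\le r<2^{n+1}$. Partition $\Omega_h$ into $D_0=B_1$, $D_j=B_{2^j}\setminus B_{2^{j-1}}$ for $0<j<n$, and $D_n=\Omega_h\setminus B_{2^{n-1}}$. On $D_j$, the weight $\rho$ is comparable to $2^j$.

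If the data are supported in $D_j$, $j\ge1$, then $(\phi-\bar\kappa x/3,\mu)$ is harmonic in $B_{2^{j-1}}$, and $|\bar\kappa|\le C2^{-3j/2}\|\kappa\|$. Stability and (4.3) give, for all $i,j$,

$$\|\nabla\phi\|_{D_i}+\|\mu\|_{D_i}\le C\min\{1,2^{5(i-j)/4}\}(\|G\|+\|\kappa\|).$$

Since $2^{j-i}\min\{1,2^{5(i-j)/4}\}\le2^{-|i-j|/4}$, Young's inequality for sequences yields, for general data,

$$\|\Phi\|_-\le C(\|\rho^{-1}G\|+\|\rho^{-1}\kappa\|).$$

Now take $G=\rho^2\nabla z$ and $\kappa=\rho^2\pi$. By symmetry of $\mathcal A$, we get $\|Z\|_+^2=\ell(\Phi)\le C\|Z\|_+$. □

### 4.2. One split element

The next result shows that one split element can supply a small point force which is absent from the data.

**Lemma 4.2.** *Let $\varepsilon$ be small enough. Let $T\in\mathcal T_h^0$, $r>0$, and $k\in\mathbb R^3$ satisfy*

$$B(x_T,r)\subset\Omega_h,\qquad r\ge\max\{8h,|\Omega|^{1/6}h^{1/2}\},\qquad|k|\le\varepsilon^{1/2}.$$

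*Let $\psi$ be the function of Lemma 2.4, centered at $x_T$. There is a parameter $s$ such that, when only $T$ is split, there is a discrete solution with force $\psi$ of the form*

$$Y=L_h+y_T+w,\qquad\Pi=P_h+\varpi.$$

*The pair $(L_h,P_h)$ is supported in $B(x_T,r/2+h)$ and, with $d=|x-x_T|$,*

$$(d+h)|L_h|+(d+h)^2(|\nabla L_h|+|P_h|)\le C|k|,\tag{4.4}$$

$$\{w\}_\Omega\le C\varepsilon^{1/2},\qquad[w]_{\{d>t\}}+\|\varpi\|_{\{d>t\}}\le Ch^{1/2}/t\quad(h\le t\le r).\tag{4.5}$$

*Proof.* We use the Navier–Stokes scaling to pass to $h=1$ and $x_T=0$. The assumption on $r$ then gives $|\Omega_h|^{1/6}\le r$.

Multiply the pair of Lemma 2.4 by a fixed smooth function equal to 0 on $B_1$ and to 1 outside $B_2$. Call the result $(\tilde L,\tilde P)$, and let $(L_h,P_h)$ be its interpolant on the unsplit mesh. This interpolant vanishes on $T$ and satisfies (4.4). We seek the solution as

$$(L_h,P_h)+Z+\big(\varepsilon^{-1}U(\cdot/\varepsilon),\ \varepsilon^{-2}P(\cdot/\varepsilon)\big),$$

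with $Z$ outer, $\|Z\|_+\le1$, and $(U,P)\in W(Q_s)$.

(i) *The equations in the core.* The pair $\hat Z=(\varepsilon z(\varepsilon\,\cdot),\varepsilon^2\pi(\varepsilon\,\cdot))$ is a polynomial on $Q_s$ of size $O(\varepsilon)$, by (3.6) and (4.1). The equations for test pairs supported in the core are

$$\mathcal N(\hat Z+(U,P);\cdot)=0\quad\text{on }W(Q_s).$$

By Lemma 3.1 and the implicit function theorem, they have a solution $(U,P)=(U_s,P_s)+O(\varepsilon)$, which depends continuously on $s$ and on the nodal values of $Z$.

(ii) *The outer equations.* We claim that the remaining equations take the form

$$\mathcal A(Z;\Phi)+\ell_{Z,s}(\Phi)+\big(m(s)+e(Z,s)\big)\cdot\phi(0)=0\quad\text{for all outer }\Phi.\tag{4.6}$$

Here $\ell_{Z,s}$ and $e(Z,s)\in\mathbb R^3$ are continuous in $(Z,s)$, $\ell_{Z,s}(0,1)=0$, and

$$\sup_\Phi\frac{|\ell_{Z,s}(\Phi)|}{\|\Phi\|_-}+|e(Z,s)|\le C_1\big(\varepsilon^{1/2}+\|Z\|_+^2\big).\tag{4.7}$$

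There are three contributions to check.

First, the core pair contributes $\mathcal N(\hat Z+(U,P);\hat\Phi)-\mathcal N(\hat Z;\hat\Phi)$, integrated over $Q_s$, where $\hat\Phi=(\phi(\varepsilon\,\cdot),\varepsilon\mu(\varepsilon\,\cdot))$. By (3.6),

$$\hat\Phi=(\phi(0),0)+O(\varepsilon^{1/2}\|\Phi\|_-).$$

The constant part gives $(m(s)+O(\varepsilon))\cdot\phi(0)$, and we put the rest into $\ell_{Z,s}$.

For the other contributions, we treat any field $n$ supported in $B_r$ by writing

$$(n,\phi)=(n,\phi-\phi(0))+\phi(0)\cdot\int n\,dx.$$

We assign the first term to $\ell_{Z,s}$ and $\int n$ to $e(Z,s)$. By (4.2) and $\|\rho^{-2}\|_{B_r}\le C$, their contribution to (4.7) is at most $C\|\rho^2n\|$.

Second, the interpolation errors satisfy

$$|L_h-\tilde L|+|\nabla(L_h-\tilde L)|+|P_h-\tilde P|\le C|k|\rho^{-3},$$

and $(\tilde L,\tilde P)$ solves the equations with force $\psi$ outside $B_2$. Hence

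$$\mathcal N(L_h,P_h;\Phi)-(\psi,\phi)=(G_0,\nabla\phi)-(\mu,\operatorname{div}L_h)+(n_0,\phi),$$

where all terms are supported in $B_r$ and $|G_0|+|\operatorname{div}L_h|+\rho|n_0|\le C|k|\rho^{-3}$. The contribution to (4.7) is at most $C|k|$.

Third, there is the term $(n_1,\phi)$ with $n_1=(L_h\cdot\nabla)z+(z\cdot\nabla)L_h+(z\cdot\nabla)z$. By (4.1) and (4.4),

$$\|\rho^2n_1\|_{B_r}\le C\big(|k|\,\|Z\|_++\|Z\|_+^2\big).$$

On $D=\Omega_h\setminus B_r$ only $(z\cdot\nabla)z$ remains. We assign this part to $\ell_{Z,s}$ and bound it by

$$|\Omega_h|^{1/6}\|z\|_{L^6(D)}\|\nabla z\|_D\|\phi\|_{L^6}\le C|\Omega_h|^{1/6}r^{-1}\|Z\|_+^2\|\Phi\|_-.$$

This proves (4.7). Finally, $\ell_{Z,s}(0,1)=0$ because $\operatorname{div}L_h$ and $\operatorname{div}U$ have integral zero.

(iii) *The fixed point.* Let $\delta=2C_0C_1\varepsilon^{1/2}$. Given $\|Z\|_+\le\delta$ and $|s|\le s_0$, let $Z'$ be the solution of $\mathcal A(Z';\cdot)=-\ell_{Z,s}$ from Lemma 4.1, and let $s'=m^{-1}(-e(Z,s))$. For small $\varepsilon$ we have $\delta^2\le\varepsilon^{1/2}$, so that $\|Z'\|_+\le\delta$ and $|s'|\le s_0$.

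Express both $Z$ and $Z'$ in the basis obtained by orthonormalizing the nodal basis for the parameter $s$ in the norm $\|\cdot\|_+$. This basis depends continuously on $s$. We obtain a continuous map of a product of two closed Euclidean balls into itself. By Brouwer's theorem it has a fixed point, and this fixed point solves (4.6).

Let $w=z+\varepsilon^{-1}(U-U_s)(\cdot/\varepsilon)$ and $\varpi=\pi+\varepsilon^{-2}P(\cdot/\varepsilon)$. We have $\{z\}_{\Omega_h}\le C\|\rho^{-1}\|_{L^6(\Omega_h)}\|Z\|_+\le C\delta$, and the second part of $w$ contributes $O(\varepsilon)$. Outside $T$, $(w,\varpi)=Z$. Returning to the original units gives (4.5). □

### 4.3. Construction of the meshes

Let $n_h\to\infty$ be given nonnegative integers. Choose a sequence $(x_i,r_i,k_i)$, with pairwise distinct points $x_i$, which is dense in

$$\{(x,r,k)\in\Omega\times\mathbb R\times\mathbb R^3\mid0<2r<\operatorname{dist}(x,\partial\Omega),\ |k|<\varepsilon^{1/2}\}.$$

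Choose integers $n_h'\le\min\{n_h,1/h\}$ tending to infinity so slowly that the following hold for $i,j\le n'_h$:

- the point $x_i$ lies in an element $T_i\in\mathcal T_h^0$, and Lemma 4.2 applies to $(T_i,r_i,k_i)$;
- $\operatorname{dist}(T_i,T_j)>h^{1/4}$ when $i\ne j$.

Let $\mathcal T_h$ be obtained by splitting each $T_i$, $i\le n_h'$, with the parameter given by Lemma 4.2. This family is admissible by Lemma 3.3, and it does not depend on any data of the equation. The solutions from Lemma 4.2, which we denote by

$$Y_i=L_i+y_{T_i}+w_i,\qquad\Pi_i,$$

all belong to the space $W_h$ of the mesh $\mathcal T_h$. Their forces are denoted by $\psi_i$.

**Theorem 4.3.** *If $\varepsilon$ is fixed small enough, depending only on $\Omega$ and $\sigma$, then every $g\in H^{-1}(\Omega)$ has a hidden source on $\{\mathcal T_h\}$.*

*Proof.* Suppose first that $g\in C_c^\infty(\Omega)$. For small $r$, consider the cubes of a grid of side $4r$ which meet the support of $g$. For each such cube $K$, choose an index $i$ such that $x_i$ is at distance less than $r$ from the center of $K$, and

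$$r/2<r_i<r,\qquad\Big|k_i-\int_Kg\,dx\Big|<r^4.$$

Below, sums run over these indices. There are at most $Cr^{-3}$ of them, and $|k_i|\le C_gr^3$. The balls $D_i=B(x_i,r)$ are disjoint and, for small $h$, contain the supports of $L_i$, $y_{T_i}$, and $\psi_i$. Put $(Y,\Pi)=\sum(Y_i,\Pi_i)$. We let $h\to0$ with $r$ fixed.

(i) *Size.* Let $q<3$. The field $y_{T_i}+w_i$ is bounded in $L^3$ and tends to zero in $L^6$ away from $x_i$. Hence it tends to zero in $L^q$. By (4.4), $\|\sum L_i\|_{L^q}^q\le C_{g,q}r^{-3}r^{3q}r^{3-q}$. Therefore

$$\limsup_{h\to0}\|Y\|_{L^q}\le C_{g,q}r^2.\tag{4.8}$$

(ii) *Residual.* Fix $i$, and let $D$ be the union of all the split elements other than $T_i$. Then $|D|\le h^2$, and $D$ is at distance greater than $h^{1/4}$ from $x_{T_i}$. By (4.4) and (4.5),

$$[Y_i]_D+\|\Pi_i\|_D+\|\psi_i\|_D\to0.$$

Given $\Phi\in W_h$, let $\Phi'$ be obtained by replacing it, on each of these elements, with the polynomial pair having the same trace. By (3.6), $\|\Phi'\|_W\le C\|\Phi\|_W$. The equation of Lemma 4.2 holds for $\Phi'$, and $\Phi-\Phi'$ is supported in $D$. Thus $\|\mathcal N(Y_i,\Pi_i;\cdot)-\psi_i\|_*\to0$ on $W_h$.

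Next, $\{Y_i\}_\Omega=O(|\log h|)$ and $[Y_i]_{\Omega\setminus D_i}=O(h^{1/2})$. For $i\ne j$, the sets $\Omega\setminus D_i$ and $\Omega\setminus D_j$ cover $\Omega$. So (2.1) shows that the cross term $c_{Y_i}(Y_j,\cdot)=c_{Y_j}(Y_i,\cdot)$ tends to zero in $H^{-1}$.

Finally, $\sum\psi_i-g$ is bounded by $C_g$, and its integral over each cube is at most $r^4$ in modulus. Poincaré's inequality on the cubes bounds its $H^{-1}$ norm by $C_gr$. Altogether,

$$\limsup_{h\to0}\|\mathcal N(Y,\Pi;\cdot)-g\|_*\le C_gr.\tag{4.9}$$

(iii) *Stability.* Let $z,\phi\in H^1_0(\Omega)$, and set $A_i=\|z\|_{H^1(D_i)}\|\phi\|_{H^1(D_i)}$. Then $\sum A_i\le C\|\nabla z\|\|\nabla\phi\|$. By (4.4) and Hardy's inequality on $D_i$,

$$|c_{L_i}(z,\phi)|\le C|k_i|r^{-2}A_i\le C_grA_i.$$

Let $D_i'=B(x_i,r^3)$. Subtracting the mean over $D_i$ and using the Sobolev–Poincaré inequality, we get $[z]_{D_i'}\le C\|z\|_{H^1(D_i)}$. Since $\{w_i\}_{\Omega\setminus D_i'}\to0$, estimates (2.1) and (4.5) give

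$$|c_{w_i}(z,\phi)|\le C\varepsilon^{1/2}A_i+o(1)\|\nabla z\|\|\nabla\phi\|.$$

For small $h$ we have $T_i\subset D_i'$, so $|c_{y_{T_i}}(z,\phi)|\le CA_i$. If $z,\phi\in X_h$, then (3.8) also gives

$$|c_{y_{T_i}}(z,\phi)-c_{y_{T_i}}(z^{T_i},\phi^{T_i})|\le C\varepsilon^{1/2}A_i.$$

Let $\mathcal S$ consist of the selected elements $T_i$. We have shown that $\mathcal A_Y-\mathcal B_{\mathcal S}$ has norm at most $C\varepsilon^{1/2}+C_gr+o(1)$ on $W_h$. By Lemma 3.3, we can fix $\varepsilon$ so that $\mathcal A_Y$ is $C$-stable whenever $r$, and then $h$, is small enough. In the same regime, $c_Y$ has norm at most $C$ on $H^1_0\times H_0^1$. Neither $\varepsilon$ nor these constants depend on $g$ or $r$.

(iv) For general $g$, take $g_j\in C_c^\infty(\Omega)$ converging to $g$ in $H^{-1}$, and exponents $q_j\uparrow3$. For each $j$, choose $r$ so small that step (iii) applies and the bounds (4.8) and (4.9) for $g_j,q_j$ are less than $1/j$. A diagonal choice, with $j=j(h)\to\infty$ slowly enough, gives (a)–(c). □

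**Theorem 4.4.** *Let $\{\mathcal T_h^0\}$ be an admissible family and let $n_h\to\infty$. There is an admissible family $\{\mathcal T_h\}$, obtained by dividing at most $n_h$ elements of $\mathcal T_h^0$ into 18 tetrahedra each, with the following property. For all $\nu>0$, $g\in H^{-1}(\Omega)$, $2\le q<3$, and $v\in L^q_\sigma$, the scheme (1.3) with right-hand side $g$ has solutions $y_h$, for small $h$, such that $y_h\to v$ in $L^q(\Omega)$.*

*Proof.* Take the family of Theorem 4.3, and reduce to $\nu=1$. Suppose first that $v\in V$ is nonsingular. It solves the Navier–Stokes equations with force $g_1=-\Delta v+(v\cdot\nabla)v$. Apply Lemma 2.3(ii) with a hidden source of $g-g_1$. We obtain discrete solutions with force $g$ such that $y_h-Y_h\to v$ in $H^1_0$, and hence $y_h\to v$ in $L^q$.

For any $v\in V$, compactness of $z\mapsto c_v(z,\cdot)$ implies that $tv$ is nonsingular for all real $t$ outside a discrete set. Nonsingular fields are therefore dense in $V$, and so in $L^q_\sigma$. A diagonal argument completes the proof. □

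*Remark 4.5.* On these meshes the number of discrete solutions tends to infinity, even for $g=0$. Each of them is also a steady state of the corresponding semidiscrete evolution equation. Taking $g=0$ and $v\ne0$, we obtain initial data converging strongly in $L^2$ whose discrete evolutions converge to the constant trajectory $v$. This trajectory is not a Leray–Hopf solution.

## 5. Numerical approximation of the control problem

We return to arbitrary $\nu>0$, and use the previous results in their rescaled form. Assume that $f\in L^2(\Omega)$, $y_d\in L^q(\Omega)$, $2\le q\le6$, and that $\mathcal C$ is a bounded linear operator from $L^2(\omega)$ to $L^2(\Omega)$. The bounds $\alpha<\beta$ are constant vectors, with infinite components allowed. The control $u^0$ of least norm is then constant. Problem (P) has a global solution, by the energy estimate and the direct method.

The discrete control set $U_{ad,h}$ may be any closed convex subset of $U_{ad}$ containing $u^0$, provided that every element of $U_{ad}$ is an $L^2$ limit of elements of $U_{ad,h}$. This covers the piecewise constant controls and the undiscretized controls of [6]. The discrete problem is

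$$(\mathrm P_h)\qquad\min\{F_q(u,y_h)\mid u\in U_{ad,h},\ (y_h,p_h)\in W_h\text{ satisfies (1.3)}\}.$$

By coercivity, it has a global solution whenever it is feasible. Local solutions of both problems are understood in $L^2(\omega)\times H_0^1(\Omega)$.

### 5.1. Global and local solutions for $q<3$

**Theorem 5.1.** *Let $2\le q<3$, and use the meshes constructed for Theorem 4.4. Let $y^0$ be the best approximation of $y_d$ in $L^q_\sigma$. For small $h$, problem $(\mathrm P_h)$ has global solutions. Every choice of them converges to $(u^0,y^0)$ in $L^2(\omega)\times L^q(\Omega)$, and*

$$\lim_{h\to0}\min(\mathrm P_h)=F_q(u^0,y^0)\le\min(\mathrm P).$$

*The inequality is strict unless $(u^0,y^0)$ is feasible for* (P).

*Proof.* The pair $(u^0,y^0)$ is the unique minimizer of $F_q$ on $U_{ad}\times L^q_\sigma$. This set contains all feasible pairs of (P), and the minimum of (P) is attained. The inequality and the condition for strictness follow.

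By Theorem 4.4, there are feasible pairs $(u^0,y_h)$ with $y_h\to y^0$ in $L^q$. Hence global solutions $(\bar u_h,\bar y_h)$ exist, and $\limsup\min(\mathrm P_h)\le F_q(u^0,y^0)$.

Let $(u,y)$ be a weak limit of a subsequence in $L^2(\omega)\times L^q(\Omega)$. Testing the discrete constraint with interpolants gives $(y,\nabla\mu)=0$ for every $\mu\in C^\infty(\bar\Omega)$. Thus $y\in L^q_\sigma$; see [14, section III.2]. By lower semicontinuity, $(u,y)=(u^0,y^0)$, and each of the two terms of $F_q$ converges. Uniform convexity of $L^2$ and $L^q$ gives strong convergence. □

For example, let $q=2$, $f=0$, and $0\in U_{ad}$, and let $y_d\ne0$ be solenoidal. Then $\min(\mathrm P)>0$. Yet on these meshes the discrete optimal states converge to $y_d$, while the discrete optimal controls and the optimal values tend to zero.

**Theorem 5.2.** *Let $2\le q<3$, and use the same meshes. Let $\tilde f\in L^2(\Omega)$ be arbitrary. Suppose that $(\bar u,\bar y)$ is a strict local solution of* (P) *with $f$ replaced by $\tilde f$, and that $\bar y$ is nonsingular. Then the problems $(\mathrm P_h)$, posed with the force $f$, have local solutions converging to $(\bar u,\bar y)$ in $L^2(\omega)\times L^q(\Omega)$.*

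*Proof.* We combine Theorem 4.3 with the localization argument of [6, Theorem 4.11]. Let $(Y_h,\Pi_h)$ be a hidden source of $f-\tilde f$. Choose $\varrho$ as in Lemma 2.3(ii), and so small that $(\bar u,\bar y)$ is the unique minimizer of its problem in the product of the closed balls of radius $\varrho$. Add to $(\mathrm P_h)$ the constraints

$$\|u-\bar u\|_\omega\le\varrho,\qquad\|\nabla(y_h-Y_h-\bar y)\|\le\varrho.\tag{5.1}$$

Take $u_h\in U_{ad,h}$ converging to $\bar u$. Lemma 2.3(ii) provides feasible pairs satisfying (5.1) whose cost tends to $F_q(\bar u,\bar y)$. So the restricted problems have solutions $(\bar u_h,\bar y_h)$.

By Lemma 2.3(i) and the compact embedding of $L^2$ in $H^{-1}$, every weak limit of $(\bar u_h,\bar y_h-Y_h)$ is feasible for the problem with force $\tilde f$. Since $Y_h\to0$ in $L^q$, its cost is at most $F_q(\bar u,\bar y)$. It therefore equals $(\bar u,\bar y)$, and convergence of the costs gives $\bar u_h\to\bar u$ strongly. Lemma 2.3(ii) then yields $\bar y_h-Y_h\to\bar y$ in $H^1_0$. Thus (5.1) is inactive for small $h$, and $(\bar u_h,\bar y_h)$ is a local solution of $(\mathrm P_h)$. □

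### 5.2. Sharpness of the exponent

**Theorem 5.3.** *Let $\{\mathcal T_h\}$ be any admissible family.*

(i) *Let $y_h$ be discrete solutions with forces $g_h\to g$ in $H^{-1}(\Omega)$. Suppose that $|y_h|^3$ is equi-integrable, as is the case if $y_h$ converges in $L^3$ or is bounded in $L^q$ for some $q>3$. Then $y_h$ is bounded in $H^1_0(\Omega)$, and its weak limits solve the Navier–Stokes equations with force $g$.*

(ii) *Let $3<q\le6$, and suppose that* (P) *has a global solution with nonsingular state. Then $\min(\mathrm P_h)\to\min(\mathrm P)$. Every sequence of discrete global solutions has a subsequence converging in $L^2(\omega)\times L^q(\Omega)$ to a global solution of* (P).

*Proof.* Let $I_h$ be piecewise affine interpolation. The discrete constraint and inverse estimates give

$$|b(y_h,y_h,y_h)|=\tfrac12\big|(\operatorname{div}y_h,|y_h|^2-I_h|y_h|^2)\big|\le C\sum_{K\in\mathcal T_h}h\|y_h\|_{L^\infty(K)}\|\nabla y_h\|_K^2.$$

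Hence

$$\nu\|\nabla y_h\|^2\le\langle g_h,y_h\rangle+C_2\max_{K\in\mathcal T_h}\|y_h\|_{L^3(K)}\,\|\nabla y_h\|^2,\tag{5.2}$$

where $C_2$ depends on the family. Under the hypothesis of (i), the maximum tends to zero, so $y_h$ is bounded in $H^1_0$. Lemma 2.3(i), with $Y_h=0$, identifies its limits.

For (ii), Lemma 2.3(ii) with $Y_h=0$ gives $\limsup\min(\mathrm P_h)\le\min(\mathrm P)$. The discrete global solutions are therefore bounded in $L^2(\omega)\times L^q(\Omega)$. By (i), their weak limits are feasible for (P). Lower semicontinuity and uniform convexity finish the proof, as in Theorem 5.1. □

*Remark 5.4.* The same proof gives conclusion (ii) for $2\le q\le3$, still assuming a nonsingular global solution, if the constraint $\max_K\|y_h\|_{L^3(K)}\le\nu/(2C_2)$ is added to $(\mathrm P_h)$. This is a bound on the mesh Reynolds number, and sequences converging in $H^1_0$ satisfy it for small $h$.
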